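# Accuracy Thresholds for Alternating Block Variable Selection and Precision Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study block-sparse multivariate regression when the coefficients and the error precision matrix are estimated by alternately optimizing the unpenalized Gaussian likelihood. Suppose there are $n$ examples and $K$ outputs, the selected blocks contain the true ones, and the selected inputs have rank $m$. Suppose also that $K^2\log n$ and the logarithm of the number of candidate supports are $o(n)$. If $m/n$ stays below $4K/(5K-1)$, then with high probability every stationary point is as accurate as the known-covariance estimator, up to a constant factor and an additive complexity term. This holds for every fixed design and every error covariance. Above this ratio we construct orthonormal designs with arbitrarily inaccurate local optima. For disjoint output groups of unrestricted size, the threshold is $8/9$ with two groups and $4/5$ with four or more. With three groups we locate it between $0.822$ and $6/7$. The value $4/5$ is also exact, uniformly in $K$, for the alternation with Multivariate Group Orthogonal Matching Pursuit started from the identity matrix, when output groups may overlap.

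## 1 Introduction

Regression with several outputs can exploit two kinds of structure: sparsity of the coefficients and correlation of the errors. This paper determines how large a selected model can be before the standard way of combining them breaks down.

The first ingredient is *block variable selection*. Lozano and Sindhwani [12] introduced Multivariate Group Orthogonal Matching Pursuit (MGOMP), which selects pairs of input and output groups under a loss weighted by a precision matrix. Their guarantee treats this matrix as given. They also propose to learn it by alternating MGOMP with covariance estimation, and leave that proposal unanalyzed.

The second ingredient is *joint likelihood estimation*. Once the blocks are chosen, the model is a system of seemingly unrelated regressions [18], and the alternation is the algorithm of Oberhofer and Kmenta [14]. A penalized version appears in [15]. The closest work to ours is that of Drton and Richardson [6]. They showed that the likelihood can be multimodal with two outputs and two inputs, and that this has vanishing probability as $n$ grows. Further examples appear in [5, 17]. Accuracy guarantees for alternating methods [3, 4, 8, 10] use random designs or a good initialization, and their sample size conditions involve unspecified constants. To our knowledge, no sharp condition for the accuracy of all stationary points was known.

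Table 1 summarizes our results. Below each threshold, all stationary points are accurate under the assumptions of Theorem 1. Above it, a correctly specified model can have arbitrarily inaccurate local optima with probability tending to one (Theorem 2). The alternating procedure can converge to such an optimum even though MGOMP selects exactly the right blocks in every round (Theorem 3).

| Output structure | Threshold for $m/n$ |
|---|---|
| $K\ge2$ outputs, worst grouping | $4K/(5K-1)$ |
| Two disjoint groups of any size | $8/9$ |
| Three disjoint groups of any size | in $[\,8/(8+\sqrt3),\ 6/7\,]$ |
| Four or more disjoint groups of any size | $4/5$ |

Table 1: Worst-case thresholds. With a single output group, the fit does not depend on the precision matrix.

Several classical ideas enter the proofs. The change at four groups comes from the four subspace problem [7], and our bound for three groups uses the dimension count familiar from Gabriel's theorem [1]. Theorem 1(b) rests on a Kantorovich-type bound for least squares with wrong weights, in the spirit of [16]. Our basic example amounts to treating missing values as parameters, whose pitfalls are discussed in [11].

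## 2 Joint Estimation in Block-Sparse Multivariate Regression

As in [12], let $Y=X\bar A+E$, where $X\in\mathbb R^{n\times p}$ is fixed and the rows of $E\in\mathbb R^{n\times K}$ are independent $N(0,\Sigma)$ vectors, with $\Sigma\succ0$. The objective is

$$\ell(A,C)=\operatorname{tr}\big((Y-XA)^T(Y-XA)C\big)-n\log\det C,\qquad C\succ0. \tag{1}$$

A support $\mathcal M$ is a union of blocks $(I_r,O_s)$, each formed by an input group and an output group. Let $m=m(\mathcal M)$ be the rank of the columns of $X$ that it uses, and put $\nu=n-m$. Let $V=\{XA:\operatorname{supp}A\subseteq\mathcal M\}$ and $N=N(\mathcal M)=\dim V$. We measure accuracy by

$$\operatorname{Err}(A)=\|X(A-\bar A)\Sigma^{-1/2}\|_F^2 .$$

If $\mathcal M\supseteq\operatorname{supp}\bar A$, the fit that uses the true precision matrix has expected error $N$.

### 2.1 The Alternating Procedure

Starting from $C_0\succ0$, round $t=0,1,\dots$ has two steps.

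**Selection and Coefficient Estimation:** Choose a support $\mathcal M_t$, for example by MGOMP with precision matrix $C_t$. Let $A_t$ minimize $\ell(\cdot,C_t)$ on this support.

**Precision Re-estimation:** Minimize $\ell(A_t,\cdot)$. This gives $C_{t+1}^{-1}=R_t^TR_t/n$, where $R_t=Y-XA_t$.

A pair $(A,C)$ is *stationary for $\mathcal M$* if each component minimizes (1) given the other, with $A$ supported in $\mathcal M$. Every local minimum is stationary.

### 2.2 Theoretical Performance Guarantees

Set $\beta=1-1/K$. If the output groups partition the outputs into two sets, replace $\beta$ by $1/2$. If they partition them into three sets, replace it by $\min\{1-1/K,\sqrt3/2\}$. Define $\gamma^*=4/(4+\beta)$.

To allow data-dependent selection, fix a finite family $\mathcal F$ of supports, each containing $\operatorname{supp}\bar A$. For $\eta\in(0,1)$, put

$$\Lambda=K^2\log n+\log(|\mathcal F|/\eta).$$

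**Theorem 1.** *There are absolute constants $c,c'>0$ with the following property. Let $n,K\ge2$, $0<\epsilon<1/2$ and $\Lambda\le c\epsilon^4n$. For every $X$ and $\Sigma$, both statements below hold with probability at least $1-\eta$.*

*(a) For every $\mathcal M\in\mathcal F$ with $m\le(\gamma^*-\epsilon)n$, every stationary pair satisfies*

$$\Sigma/10\preceq C^{-1}\preceq40\epsilon^{-2}\Sigma,\qquad \operatorname{Err}(A)\le c'\epsilon^{-2}(N+\Lambda).$$

*(b) For every $C_0$ and every sequence $\mathcal M_t\in\mathcal F$ with $m(\mathcal M_t)\le(4/5-\epsilon)n$,*

$$\operatorname{Err}(A_t)\le c'\epsilon^{-2}(N(\mathcal M_t)+\Lambda)\quad\text{for all }t\ge\frac2\epsilon\log\operatorname{cond}(\Sigma^{1/2}C_0\Sigma^{1/2}).$$

The thresholds come from a deterministic inequality. Identify $m\times K$ matrices with $\mathbb R^m\otimes\mathbb R^K$, and write $\hat S=I_m\otimes S$. For an operator $T$ on this space with $K\times K$ diagonal blocks $T_{ii}$, put $\tau(T)=\nu^{-1}\sum_{i=1}^mT_{ii}$. Unsubscripted matrix norms are operator norms.

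**Lemma 1.** *Let $P$ be the orthogonal projection onto a subspace $\mathcal V\subseteq\mathbb R^m\otimes\mathbb R^K$, where $K\ge1$, and let $Q=I-P$. Suppose that $S\succeq0$ and that $B=\tau(Q\hat SQ)$ satisfies $S+B\preceq I$. Put $\alpha=\sqrt{1-\|B\|}$. Then:*

*(i) $4\nu\le(1-1/K)m+24\alpha n$.*

*(ii) $4\nu\le\sqrt d+8\alpha n$, where $d$ is the codimension in $\mathbb R^{m\times m}$ of $\mathcal A=\{\Gamma:(\Gamma\otimes I)\mathcal V\subseteq\mathcal V\}$.*

*Proof.* Let $T=Q\hat SQ$. Let $v_1,\dots,v_K$ be an orthonormal eigenbasis of $B$, with eigenvalues $b_a$ and $b_1=b=1-\alpha^2$. Both claims are trivial if $b=0$, so assume $b>0$. Define $\iota x=x\otimes v_1$ and the $m\times m$ matrices

$$\rho=\iota^TT\iota,\qquad\sigma=\iota^TP\hat SP\iota,\qquad\pi=\iota^TP\iota .$$

Then $\operatorname{tr}\rho=\nu b$ and $0\preceq\sigma\preceq\pi\preceq I$. The contractions $\hat S^{1/2}Q\iota$ and $\hat S^{1/2}P\iota$ sum to $\hat S^{1/2}\iota$, whose norm is $(v_1^TSv_1)^{1/2}\le\alpha$. Hence

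$$\|\rho-\sigma\|\le2\alpha. \tag{2}$$

(i) Take a polar decomposition $\hat S^{1/2}P\iota=\Theta\sigma^{1/2}$ with $\Theta$ an isometry. With $\pi^+$ the pseudoinverse, set

$$G=-Q\hat S^{1/2}\Theta,\qquad G'=P\iota\,\pi^+\sigma^{1/2}.$$

Write $Gx=\sum_aG_ax\otimes v_a$, and likewise for $G'$. Since $GG^T\preceq T$, we have $\|G_a\|_F^2\le\nu b_a$. With $\Delta=\sigma^{1/2}\pi^+\sigma^{1/2}$, we also have

$$\sum_ab_a\|G'_a\|_F^2\le\operatorname{tr}\big(G'^T(I-\hat S)G'\big)=\operatorname{tr}(\Delta-\Delta^2)\le m/4 .$$

The numbers $z_a=\operatorname{tr}(G_a^TG'_a)$ therefore satisfy $\sum_az_a^2\le\nu m/4$. They sum to zero because $QP=0$. It follows that

$$z_1\le\sqrt{(1-1/K)\nu m/4}\le\nu/2+(1-1/K)m/8.$$

On the other hand, $G_1'=\sigma^{1/2}$ and $G_1^T=\sigma^{1/2}-\Theta^T\hat S^{1/2}\iota$. By (2),

$$z_1\ge\operatorname{tr}\sigma-\alpha m\ge\nu b-3\alpha m\ge\nu-3\alpha n .$$

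Comparing the two bounds gives (i).

(ii) Fix $x\in\mathbb R^m$ and let $y=P\iota x$. As $\Gamma$ runs over an orthonormal basis of $\mathbb R^{m\times m}$,

$$\sum_\Gamma\langle T(\Gamma\otimes I)y,\iota\Gamma x\rangle=\nu b\,x^T\pi x,\qquad \sum_\Gamma\|T^{1/2}(\Gamma\otimes I)y\|^2=\nu\,y^T\hat By\le\nu\,x^T(\pi-\sigma)x .$$

Both sums are independent of the basis, and the matrix units give these values.

Now use a basis of $\mathcal A$ together with a basis $\Gamma_1,\dots,\Gamma_d$ of $\mathcal A^\perp$. The terms from $\mathcal A$ vanish. With $\Phi=\sum_i\Gamma_i^T\rho\Gamma_i$, Cauchy–Schwarz gives

$$\nu b^2(x^T\pi x)^2\le x^T(\pi-\sigma)x\cdot x^T\Phi x .$$

Since $(x^T\pi x)^2\ge4\,x^T\sigma x\cdot x^T(\pi-\sigma)x$, this implies $x^T\Phi x\ge4\nu b^2x^T\sigma x$ when $x^T\pi x>0$. Otherwise $x^T\sigma x=0$, and the same bound is trivial. Thus $\Phi\succeq4\nu b^2\sigma$.

The quantity $\operatorname{tr}(\rho\Phi)$ is the trace of $\rho\otimes\rho$ against an orthogonal projection of rank $d$, so it is at most $\sqrt d\,\|\rho\|_F^2$. By (2),

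$$\sqrt d\,\|\rho\|_F^2\ge4\nu b^2\big(\|\rho\|_F^2-2\alpha\nu b\big).$$

Using $\|\rho\|_F^2\ge\nu^2b^2/m$, we obtain $\sqrt d\ge4\nu b^2-8\alpha m\ge4\nu-8\alpha n$. $\square$

For the rest of this section, multiply on the right by $\Sigma^{-1/2}$. This replaces $V$ by $V\Sigma^{-1/2}$, $C$ by $\Sigma^{1/2}C\Sigma^{1/2}$, and $E$ by a standard Gaussian matrix $Z$. For each support, rotate the examples so that $V$ is confined to the first $m$ rows. Let $Z_1$ denote those rows of $Z$, and $Z_0$ the other $\nu$ rows.

Because the support contains the truth, the residual at precision $C$ is $\mathcal R_CZ$. Here $I-\mathcal R_C$ is the projection onto $V$ that is orthogonal for the inner product $I_n\otimes C$.

**Lemma 2.** *Suppose $K\le n$. There is an absolute constant $c_0$ such that, with probability at least $1-\eta$, the following holds for all $\mathcal M\in\mathcal F$, all $C\succ0$ and all symmetric $H$. Each of the quadratic forms*

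$$\operatorname{tr}\big(H(\mathcal R_CZ)^T\mathcal R_CZ\big),\qquad\|Z-\mathcal R_CZ\|_F^2,\qquad\operatorname{tr}(HZ_0^TZ_0)$$

*differs from $\operatorname{tr}\mathsf A$ by at most $c_0(\|\mathsf A\|_F\sqrt\Lambda+\|\mathsf A\|\Lambda)$, where $\mathsf A$ is its symmetric matrix.*

*Proof.* For a fixed $\mathsf A$, the deviation exceeds $2\|\mathsf A\|_F\sqrt x+2\|\mathsf A\|x$ with probability at most $2e^{-x}$ [2, Example 2.12].

Fix a support and one of the three families, and put $w=nK$. Include a scalar multiplier among the parameters, so that it suffices to treat $\|\mathsf A\|=1$. There are at most $2K^2$ parameters. By Cramer's rule, the entries of $\mathsf A$ are ratios of polynomials of degree $O(w)$ in them, with a common positive denominator.

Comparing every entry with every multiple of $w^{-2}$ in $[-1,1]$ involves the signs of $O(w^4)$ polynomials. By the Warren-type bound [13, Theorem 6.2.1], $s$ polynomials of degree at most $g$ in $k$ variables, with $s\ge k\ge2$, have at most $(50gs/k)^k$ sign patterns. Choosing one normalized matrix for each pattern that occurs gives a Frobenius $1/w$-net of size $\exp(O(K^2\log n))$.

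Apply the tail bound to all these nets and to the identity matrix, with $x$ a large multiple of $\Lambda$. Passing to the net changes a deviation by at most $\|Z\|_F^2/w+1=O(\Lambda)$. $\square$

*Proof of Theorem 1.* Work on the event of Lemma 2, and put $\delta=c_0(\sqrt{n\Lambda}+\Lambda)/n$. For small enough $c$, we have $\delta\le\epsilon^2/10800$. The map $I-\mathcal R_C$ has rank $N$ and squared norm at most $\operatorname{cond}C$. So the fit at any precision $C$ satisfies

$$\operatorname{Err}(A)=\|Z-\mathcal R_CZ\|_F^2\le(1+2c_0)\operatorname{cond}(C)\,(N+\Lambda). \tag{3}$$

It remains to bound condition numbers.

(a) Let $W=C^{1/2}$, and let $Q$ project onto the orthogonal complement of $\mathcal V=VW$ in $\mathbb R^{m\times K}$. The matrix $(\mathcal R_CZ)W$ consists of $Q(Z_1W)$ stacked on $Z_0W$. For fixed $C$, its expected Gram matrix is $n\Xi$, where

$$\Xi=S+\tau(Q\hat SQ),\qquad S=(\nu/n)C .$$

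At a stationary pair this Gram matrix equals $nI$. Pairing the Gram matrix with a symmetric matrix of unit Frobenius norm gives a form with $\|\mathsf A\|\le\|C\|$ and $\|\mathsf A\|_F\le\sqrt n\|C\|$. Lemma 2 therefore gives $\|\Xi-I\|_F\le\delta\|C\|$.

Since $\gamma^*\le8/9$, we have $\Xi\succeq C/9$. Hence $\|C\|\le10$ and $\|\Xi-I\|_F\le10\delta$. In particular, $S/(1+10\delta)$ satisfies the hypothesis of Lemma 1. Note also that $4\nu-\beta m\ge4\epsilon n$. There are three cases.

*The value $\beta=1-1/K$.* Lemma 1(i) gives $\alpha\ge\epsilon/6$, so

$$S=\Xi-\tau(Q\hat SQ)\succeq(\epsilon^2/36-20\delta)I. \tag{4}$$

*Three groups, $\beta=\sqrt3/2$.* Here $\mathcal V=\sum_sU_s\otimes F_s$, where $U_s\subseteq\mathbb R^m$ is spanned by the inputs selected for group $s$, and $F_s\subseteq\mathbb R^K$. The requirement $\Gamma U_s\subseteq U_s$ imposes $\dim U_s\,(m-\dim U_s)\le m^2/4$ linear conditions. Thus $d\le3m^2/4$, and Lemma 1(ii) again gives (4).

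*Two groups, $\beta=1/2$.* By Jordan's theorem on two subspaces [9], $\mathbb R^K$ is an orthogonal sum of lines and planes, each invariant under the orthogonal projections onto $F_1$ and $F_2$. The operator $Q$ is block diagonal for this decomposition. Let $S^\circ$ and $\Xi^\circ$ be the block diagonal parts of $S$ and $\Xi$. Then $\Xi^\circ=S^\circ+\tau(Q\hat S^\circ Q)$. Applying Lemma 1(i) in each block, of dimension at most two, proves (4) for $S^\circ$.

The map $H\mapsto\tau(Q\hat HQ)$ is positive semidefinite for the trace inner product. Therefore $\|S-S^\circ\|_F\le\|\Xi-\Xi^\circ\|_F\le10\delta$.

In all three cases, $C\succeq S\succeq(\epsilon^2/36-30\delta)I\succeq(\epsilon^2/40)I$. Together with (3), this proves (a).

(b) Let $\chi_t=\operatorname{cond}C_t$. The reflection $2\mathcal R_{C_t}-I$ is an isometry for the inner product $I_n\otimes C_t$, so its Euclidean norm is at most $\sqrt{\chi_t}$. Thus $\|\mathcal R_{C_t}\|^2\le\varrho:=(1+\sqrt{\chi_t})^2/4$. For every unit vector $u$, Lemma 2 gives

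$$\nu-\delta n\le\|Z_0u\|^2\le\|R_tu\|^2\le\nu+(m+\delta n)\varrho .$$

Since $m\le(4/5-\epsilon)n$, we get $\chi_{t+1}\le5+(4-5\epsilon/2)\varrho$. Therefore

$$\sqrt{\chi_{t+1}}\le4+(1-\epsilon/4)\sqrt{\chi_t}.$$

For the stated values of $t$, this gives $\sqrt{\chi_t}\le17/\epsilon$. Now apply (3). $\square$

## 3 Inaccurate Local Optima above the Thresholds

### 3.1 Model Formulation

Our examples repeat a fixed cell. Given $\gamma\in(0,1)$ and a subspace $V_0\subseteq\mathbb R^{q\times K}$, split the first $m=q\lfloor\gamma n/q\rfloor$ rows into cells of $q$ rows. Let $V$ consist of the matrices that lie in $V_0$ on each cell and vanish elsewhere.

Write $\Omega=C^{-1}$. As $n\to\infty$, the profile $\min_A\ell(A,\Omega^{-1})/n$ and the covariance update converge to

$$F(\Omega)=\log\det\Omega+\operatorname{tr}\big(\Omega^{-1}\Psi(\Omega)\big),\qquad\Psi(\Omega)=(1-\gamma)\Sigma+\frac\gamma q\,\mathbb E[R^TR],$$

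where $R$ is the residual of one cell fitted with precision $\Omega^{-1}$. These formulas also make sense for singular $\Sigma$.

The critical points of $F$ are the fixed points of $\Psi$. Whenever $\Psi(\Omega)\succ0$, we have $F(\Psi(\Omega))\le F(\Omega)$, with equality only at a fixed point. This is because each half-step is an exact minimization, and the covariance step has a unique minimizer. The same holds for the sample versions.

Call a local minimum *nondegenerate* if its Hessian is positive definite. When $\Sigma\succ0$, call it a *$\lambda$-trap* if, in addition, $\Sigma^{-1}\Omega$ has an eigenvalue exceeding $\lambda$. Invertible linear changes of the outputs preserve $\lambda$-traps.

**Lemma 3.** *Let $\Omega_*$ be a nondegenerate local minimum of $F$.*

*(i) It persists under small perturbations of $\Sigma$ and $V_0$, with $\dim V_0$ fixed. With probability tending to one, the sample profile has a nondegenerate local minimum, and this minimum converges in probability to $\Omega_*$.*

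*(ii) Suppose the iterates of $\Psi$ from $\Omega_0$ are positive definite and converge to $\Omega_*$. Then, in the situations of (i), the perturbed or sample iterates converge to the nearby minimum and remain in a fixed compact set of positive definite matrices.*

*(iii) Adjoin an output with an independent error of unit variance. If it uses no inputs, then $\Omega_*\oplus1$ is a nondegenerate local minimum. If its column is unrestricted in each cell and $\Sigma\succ0$, then $\Omega_*\oplus(1-\gamma)$ is one.*

*Proof.* The profile, its derivatives and the update depend continuously on $V_0$ and on finitely many second moments of the errors. The sample moments converge by the law of large numbers. The implicit function theorem gives (i).

For (ii), choose a closed ball $\mathcal B$ about $\Omega_*$ on which $\nabla^2F\succ0$. Choose a smaller closed ball $\mathcal B'$ that $\Psi$ maps into the interior of $\mathcal B$. Choose $f>F(\Omega_*)$ such that $F>f$ on the closure of $\mathcal B\setminus\mathcal B'$. These properties survive small perturbations.

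By descent, the perturbed set $\{\Omega\in\mathcal B:F(\Omega)<f\}$ is invariant. Limit points of trajectories in it are critical, and $\mathcal B$ contains only one critical point. The unperturbed trajectory enters the interior of this set after finitely many steps, so the perturbed one does too.

For (iii), consider first an output with no inputs. Parametrize by its variance $\omega$, the regression vector $\phi$ of the old outputs on it, and their conditional covariance $\Omega$. The new profile is $\log\omega+1/\omega+F_{\Sigma+\phi\phi^T}(\Omega)$. The difference $F_{\Sigma+\phi\phi^T}-F_\Sigma$ is a quadratic form in $\phi$ that is at least $(1-\gamma)\phi^T\Omega^{-1}\phi$.

For an unrestricted output, parametrize by the old covariance $\Omega$, the regression vector $\phi$ of the new output on the old ones, and its conditional variance $\omega$. The new profile is $F(\Omega)+\log\omega+(1-\gamma)(1+\phi^T\Sigma\phi)/\omega$. Both claims follow from these expressions. $\square$

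Our basic cell has $J\ge2$ rows and $J$ outputs, and $V_0$ consists of the matrices with zero diagonal. Thus $X$ consists of $m$ coordinate vectors split into $J$ input groups, and output $r$ uses every group except the $r$th. Put $k=J-1$, $v=\mathbf 1/\sqrt J$ and $\Sigma_0=I-vv^T$.

**Lemma 4.** *If $4J/(5J-1)<\gamma<1$, the basic cell with covariance $\Sigma_0$ has a nondegenerate local minimum $\Omega_*\succ0$. Consequently, for every $\lambda$, it has a $\lambda$-trap with covariance $\Sigma_0+\delta vv^T$ for all small $\delta>0$.*

*Proof.* In row $r$, the residual is the error of output $r$ multiplied by $\Omega e_r/\Omega_{rr}$. Hence

$$F(\Omega)=\log\det\Omega+(1-\gamma)\operatorname{tr}(\Omega^{-1}\Sigma_0)+\frac{\gamma k}{J^2}\sum_r\frac1{\Omega_{rr}} .$$

Let $\Omega=a\,vv^T+b\,(I-vv^T)$ and $s=a/b$. The update preserves this form, with new eigenvalues

$$a(s)=\frac{\gamma ks^2}{(s+k)^2},\qquad b(s)=1-\gamma+\frac{\gamma k}{(s+k)^2}. \tag{5}$$

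The ratio $\psi(s)=a(s)/b(s)$ is increasing and bounded. It exceeds $s$ exactly when $\gamma k(s-1)>(1-\gamma)(s+k)^2$. At $s=J+1$, this is our assumption on $\gamma$. So $\psi$ has exactly one fixed point $s_*>J+1$. Let $\Omega_*$ be given by (5) at $s=s_*$.

We now check the Hessian in all directions. Let $\omega$ be the common diagonal entry of $\Omega_*$, and put $c=s/(s+k)$ and $\zeta=b/\omega=Jc/s$. Define the unit vectors

$$f_r=\Omega_*^{1/2}e_r/\sqrt\omega=\sqrt c\,v+g_r,\qquad g_r=\sqrt\zeta\,(e_r-v/\sqrt J).$$

Let $B=\Omega_*/a=(Jc)^{-1}\sum_rf_rf_r^T$. The fixed point equations say that $\gamma k/(J^2\omega)=1/(Jc)$ and $(1-\gamma)\Omega_*^{-1/2}\Sigma_0\Omega_*^{-1/2}=I-B$. Differentiating twice along $\Omega_*^{1/2}e^{-tH}\Omega_*^{1/2}$ gives

$$F''=\|H\|_F^2-2\operatorname{tr}(H^2B)+\frac2{Jc}\sum_r(f_r^THf_r)^2 .$$

Write $H=(x/c)vv^T+vu^T+uv^T+H'$, with $u\perp v$ and $H'v=0$. Put $y=2\sqrt{c\zeta}\,u$, and write $g_r^TH'g_r=\bar d+d_r$ with $\sum_rd_r=0$. Then

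$$F''=-\frac{x^2}{c^2}-\frac2s\|u\|^2+\Big(1-\frac2s\Big)\|H'\|_F^2+\frac2{Jc}\big(J(x+\bar d)^2+\|y+d\|^2\big).$$

The Gram matrix of the matrices $g_rg_r^T$ has eigenvalue $\zeta^2k/J$ on $\mathbf 1$ and $\zeta^2(1-2/J)$ on $\mathbf 1^\perp$. Thus $\zeta^2\|H'\|_F^2\ge J^2\bar d^2/k+\|d\|^2$. With $h=s(s-2)$, we obtain

$$c^2F''\ge\Big[-x^2+\frac hk\bar d^2+2c(x+\bar d)^2\Big]+\frac1J\Big[-\frac12\|y\|^2+\frac hJ\|d\|^2+2c\|y+d\|^2\Big].$$

By Cauchy–Schwarz, the first bracket is positive definite if $k/h+1/(2c)<1$, and the second is if $J/h+1/(2c)<2$. Both conditions hold, because $s>J+1$ gives $h>J^2-1$ and $1/(2c)<J/(J+1)$. If $x,\bar d,y,d$ all vanish, then $F''=(1-2/s)\|H\|_F^2$. So $F''>0$ for every $H\ne0$.

The last assertion follows from Lemma 3(i), since $v^T\Omega_*v>0$ while the true variance in direction $v$ is $\delta$. $\square$

For instance, $J=2$ and $\gamma=0.9$ give $s_*=5$. The true error correlation is then nearly $-1$, while the trap estimates it as nearly $+2/3$.

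### 3.2 Sharpness of the Thresholds

**Theorem 2.** *In each of the following cases there is a sequence of designs and supports $\mathcal M$ with $m/n\to\gamma$ and the stated structure.*

*(a) For $K\ge2$ and $4K/(5K-1)<\gamma<1$: $K$ singleton output groups, and $X^TX=I$.*

*(b) For $4/5<\gamma<1$: four disjoint output groups, four blocks, and a number of outputs depending only on $\gamma$.*

*For every $D>0$ there is a covariance $\Sigma\succ0$, independent of $n$, such that the following holds for any $\bar A$ supported in $\mathcal M$. With probability tending to one, (1) has a strict local minimum on $\mathcal M$ with $\operatorname{Err}(A)\ge Dn$, whose value exceeds the global minimum by at least $Dn$.*

Since $N\le Kn$, no bound of the form in Theorem 1(a) can hold above these ratios.

*Proof.* It suffices to produce $\lambda$-traps $\Omega_*$ for arbitrarily large $\lambda$, with the cell fixed. Indeed, Lemma 3(i) then gives a strict local minimum of the sample profile. The inputs used by each output will be linearly independent, so this gives a strict local minimum of (1).

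Choose $u$ with $u^T\Sigma u=1$ and $u^T\Omega_*u>\lambda$. At this minimum,

$$\sqrt{\operatorname{Err}(A)}\ge\|(Y-XA)u\|-\|Eu\|\ge\sqrt n\,(\sqrt\lambda-1-o_P(1)).$$

Moreover, $\Omega_*\succeq(1-\gamma)\Sigma$. So the objective there exceeds $\ell(\bar A,\Sigma^{-1})$ by

$$n\big(\log\det(\Sigma^{-1}\Omega_*)+o_P(1)\big)\ge n\big(\log\lambda+(K-1)\log(1-\gamma)+o_P(1)\big).$$

Lemma 4 now proves (a).

For (b), choose $J$ with $\gamma>4J/(5J-1)$. We simulate the basic cell using only four output groups.

*The design.* Use cells of $2J$ rows. Let $L=\operatorname{diag}(2,\dots,J+1)$, and define subspaces of $\mathbb R^J\oplus\mathbb R^J$ by

$$U_1=\{(x,0)\},\quad U_2=\{(0,x)\},\quad U_3=\{(x,x)\},\quad U_4=\{(x,Lx)\}.$$

Input group $s$ consists of an orthonormal basis of $U_s$ in each cell. Output group $s$ uses only input group $s$.

The four subspaces are pairwise complementary. Let $\pi_{ss'}$ project onto $U_s$ along $U_{s'}$. The products $\pi_{21}\pi_{32}$, $\pi_{12}\pi_{31}$ and $\pi_{21}\pi_{42}$ send $(x,y)$ to $(0,x)$, $(y,0)$ and $(0,Lx)$ respectively. So the algebra generated by these projections contains $L\oplus L$. It therefore contains the spectral projections $\Pi_1,\dots,\Pi_J$ of $L\oplus L$, where $\Pi_j$ keeps rows $j$ and $J+j$.

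*The outputs.* We create outputs in pairs belonging to two different groups $s,s'$. In an element of $V_0$, the sum $y$ of the two columns of a pair is an arbitrary vector of $\mathbb R^{2J}$. The columns themselves are $\pi_{ss'}y$ and $\pi_{s's}y$.

Begin with $J-1$ pairs, with sums $d_1,\dots,d_{J-1}$. To each later pair assign a fixed linear combination of earlier columns, and call its sum minus that combination its *defect*. When all defects vanish, each new pair applies a chosen projection to a combination of earlier columns. After finitely many pairs, some fixed linear combination $d$ of the columns therefore equals $-\sum_{j<J}\Pi_jd_j$ whenever the defects vanish.

Call $(d_1+d,\dots,d_{J-1}+d,d)$ the *main columns*. When the defects vanish, they range over exactly

$$V_{\rm main}=\{(w_1,\dots,w_J):\Pi_jw_j=0\text{ for all }j\},$$

which is two copies of the basic cell. The vectors $\mathbf d=(d_1,\dots,d_{J-1})$ and the defects $\mathbf z$ are free coordinates on $V_0$.

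*The covariance.* The main columns and the defects are given by linear functionals on $\mathbb R^K$. These functionals are independent, because the columns of $V_{\rm main}$ obey no common linear relation and the defects are free. Complete them to a basis with auxiliary functionals.

Change outputs to this basis. Scale the auxiliary, main and defect outputs by $\xi$, $1$ and $1/\xi$ respectively. After substituting $\xi\mathbf z$ for $\mathbf z$, the cell becomes

$$\big\{\big(\xi\mathcal L_1(\mathbf d,\xi\mathbf z),\ \mathcal L_2\mathbf d+\xi\mathcal L_3\mathbf z,\ \mathbf z\big)\big\}.$$

Here the $\mathcal L_i$ are fixed linear maps, and $\mathcal L_2$ is a bijection onto $V_{\rm main}$. As $\xi\to0$, this subspace converges to one of the same dimension. In the limit the auxiliary columns vanish, the main columns range over $V_{\rm main}$, and the defect columns are unrestricted.

By Lemmas 4 and 3(iii), the limit has a $\lambda$-trap for the covariance $I\oplus(\Sigma_0+\delta vv^T)\oplus I$ with $\delta$ small. Fix this $\delta$. By Lemma 3(i), the trap persists for small $\xi>0$. Undoing the change of outputs gives the required $\Sigma$. $\square$

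Note that the cases $K=2$ and $K=3$ of (a) give the upper bounds $8/9$ and $6/7$ in Table 1. Lemma 3(iii) extends (b) to more than four groups.

### 3.3 Application: MGOMP Started from Separate Regressions

A poor local optimum matters most if a natural start reaches it. With $C_0=I$, the first residuals are those of separate least squares fits on the selected support. This parallels the use of univariate fits to estimate the precision matrix in [12].

Recall that each step of MGOMP adds the block whose coefficients, optimized alone, most reduce the trace term in (1). It then refits on all selected blocks.

**Theorem 3.** *For every $\gamma\in(4/5,1)$ there are a number $K$, overlapping output groups, and designs and coefficients with $X^TX=I$ and $m/n\to\gamma$, with the following property. For every $D>0$ there is a $\Sigma\succ0$, independent of $n$, such that, with probability tending to one, the procedure started from $C_0=I$ behaves as follows. MGOMP, stopped at the true number of blocks, returns the true support in every round. Yet $A_t$ converges to a limit with $\operatorname{Err}\ge Dn$.*

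*Proof.* Choose $J$ such that $\gamma>4J/(5J-1)$ and $(1-\gamma)k^2>J+1$, where $k=J-1$. To the basic cell adjoin an output $0$ with no inputs. Let the errors be $(z,\tilde e+\theta z\mathbf 1)$, where $z\sim N(0,1)$ is independent of $\tilde e\sim N(0,\Sigma_0+\delta vv^T)$.

First hold the support fixed, and consider the limiting update with $\delta=0$. Subtract $\theta$ times output $0$ from every other output. This preserves $V_0$ and turns the errors into $(z,\tilde e)$.

Describe a covariance by the variance of output $0$, the regression vector $\phi\mathbf 1$ of the other outputs on it, and their conditional covariance $a\,vv^T+b(I-vv^T)$. The variance of output $0$ always equals one. The start $C_0=I$ becomes $a=b=1$ and $\phi=-\theta$.

Put $s=a/b$ and $w=J\phi/(s+k)$. In row $r$, the residual of outputs $1,\dots,J$ is that of Lemma 4 plus $wz(\mathbf 1-e_r)$. Taking second moments and then the Schur complement gives the update

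$$\phi'=\frac{\gamma k}Jw,\qquad a'=a(s)+\frac{\gamma w^2}J(1-\gamma)k^2,\qquad b'=b(s)+\frac{\gamma w^2}J .$$

Thus $s'$ is a weighted average of $\psi(s)$ and $(1-\gamma)k^2$. Fix $\theta$ so large that $s_1>J+1$. Since $\psi$ is increasing and $\psi(J+1)>J+1$, induction gives $s_t>J+1$ for all $t\ge1$.

Also $|\phi_{t+1}|\le\gamma|\phi_t|$, so $s_{t+1}=\psi(s_t)+o(1)$. The lower and upper limits of $s_t$ are then fixed points of $\psi$ that are at least $J+1$. Both therefore equal $s_*$. The iterates converge to $1\oplus\Omega_*$, which is nondegenerate by Lemmas 4 and 3(iii).

By Lemma 3(ii), for small fixed $\delta>0$ the limiting iterates converge to a $\lambda$-trap. With probability tending to one, the sample iterates converge to the nearby sample minimum and stay in a compact set independent of $n$. The error bound follows as in Theorem 2.

It remains to check selection, in the original coordinates. Use the output groups $O_0=\{0\}$ and $O_r=\{1,\dots,J\}\setminus\{r\}$. The true support consists of the $J$ blocks $(I_r,O_r)$. Set all their coefficients equal to $n$. The loss splits over input groups, and $\|E\|_F^2=O(n)$ with probability tending to one. The following estimates are uniform over the compact set of precision matrices.

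Suppose only true blocks have been selected so far. Any further block in an input group already used gains $O(n)$. In an unused group $I_r$, the current loss is of order $n^3$, and the true block reduces it to $O(n)$. Any other block in that group omits an output of $O_r$, so it leaves a loss of order $n^3$.

MGOMP therefore selects a new true block at each of its $J$ steps. By induction over rounds, the full procedure coincides with the fixed-support iteration. $\square$

For example, ten outputs suffice at $\gamma=5/6$. Theorem 3 shows that $4/5$ in Theorem 1(b) cannot be replaced by any larger constant independent of $K$, even for this start.

## 4 Conclusion and Perspectives

We have determined how many inputs the alternating scheme can use while all its stationary points remain accurate. The answer is exact for each number of outputs, and for each number of disjoint output groups except three.

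The obstruction comes from re-estimating the covariance from the fitted residuals, and it is not information-theoretic. The classical estimate from the unrestricted residuals is proportional to $Z_0^TZ_0$ in whitened coordinates. By Lemma 2 and (3), it remains accurate for every fixed $\gamma<1$ when $\Lambda=o(n)$.

Several questions remain open: the exact threshold for three output groups; the threshold for the start $C_0=I$ at each fixed $K$; the behavior when $K^2$ exceeds $n$ or the support omits true blocks; and the effect of a penalized covariance step such as the Graphical Lasso.

## References

[1] I. N. Bernstein, I. M. Gelfand and V. A. Ponomarev. Coxeter functors and Gabriel's theorem. *Russian Mathematical Surveys*, 28, 1973.

[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] S. Chen and A. Banerjee. Alternating estimation for structured high-dimensional multi-response models. In *NIPS*, 2017.

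[4] S. Chen and A. Banerjee. An improved analysis of alternating minimization for structured multi-response regression. In *NeurIPS*, 2018.

[5] M. Drton. Computing all roots of the likelihood equations of seemingly unrelated regressions. *Journal of Symbolic Computation*, 41, 2006.

[6] M. Drton and T. S. Richardson. Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika*, 91:383–392, 2004.

[7] I. M. Gelfand and V. A. Ponomarev. Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. *Colloquia Mathematica Societatis János Bolyai*, 5, 1972.

[8] W. Ha and R. F. Barber. Alternating minimization and alternating descent over nonconvex sets. arXiv:1709.04451, 2017.

[9] P. R. Halmos. Two subspaces. *Transactions of the American Mathematical Society*, 144, 1969.

[10] P. Jain and A. Tewari. Alternating minimization for regression problems with vector-valued outputs. In *NIPS*, 2015.

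[11] R. J. A. Little and D. B. Rubin. On jointly estimating parameters and missing data by maximizing the complete-data likelihood. *The American Statistician*, 37, 1983.

[12] A. C. Lozano and V. Sindhwani. Block variable selection in multivariate regression and high-dimensional causal inference. In *NIPS*, 2010.

[13] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[14] W. Oberhofer and J. Kmenta. A general procedure for obtaining maximum likelihood estimates in generalized regression models. *Econometrica*, 42:579–590, 1974.

[15] A. J. Rothman, E. Levina and J. Zhu. Sparse multivariate regression with covariance estimation. *Journal of Computational and Graphical Statistics*, 19, 2010.

[16] G. S. Watson. Serial correlation in regression analysis. I. *Biometrika*, 42, 1955.

[17] N. K. Womer. Multiple local optima for seemingly unrelated regression models. *International Journal of Computational Economics and Econometrics*, 6:44–55, 2016.

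[18] A. Zellner. An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association*, 57:348–368, 1962.
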